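\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dom}{\mathcal{O}}
\newcommand{\e}{\epsilon}
\newcommand{\g}{\gamma}
\newcommand{\done}{\begin{flushright}$\square$\end{flushright}}

\begin{document}

\begin{center}
{\LARGE\textbf{Time consistent portfolio management:\\[4pt]
a short proof of the verification theorem}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Ekeland, Mbodji and Pirvu studied an investor who
trades, consumes and buys life insurance while discounting at a non-constant
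rate. Their main theorem says that the feedback rule attached to a smooth value
function is a policy, that is, a subgame perfect equilibrium, provided that
certain auxiliary parabolic equations have classical solutions. We give a short
proof in which those equations never appear, so that this hypothesis can be
deleted. It rests on It\^o's formula for the value function itself, the Markov
property and Fatou's lemma. We keep their class of utilities, which are finite
at zero, and make explicit what their argument also uses: continuously
differentiable discount weights, a well-posed closed-loop equation, and wealth
that stays in the domain of the value function. Their insurance rule must be
corrected by a factor, which equals one when insurance is actuarially fair. The
deviations are arbitrary admissible processes. A separate argument covers
logarithmic and negative power utilities when the value function has the usual
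separable form.

\section{Introduction}

Continuous time portfolio theory starts with Merton \cite{Mer69}, \cite{Mer71},
whose investor divides wealth between a bond, a stock and consumption. A random
lifetime and life insurance were brought into the model by Richard \cite{Rich};
see also Pliska and Ye \cite{PY}. Dynamic programming applies to such problems
when the discount rate is constant. Otherwise, as Strotz \cite{Str} observed, a
plan which is best today is in general abandoned tomorrow, and one looks for an
equilibrium among the successive selves of the investor. Ekeland and Lazrak
\cite{EL} defined such equilibria in continuous time, and Ekeland and Pirvu
\cite{EP} carried the definition over to the Merton problem.

Ekeland, Mbodji and Pirvu \cite{EMP} treated general discount functions together
with life insurance. They call $v$ a value function if the feedback rule obtained
from $v$ by the first order conditions has expected utility $v$. Their main
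result, Theorem 4.1, asserts that this rule is an equilibrium. They assume that a
family of linear parabolic equations, indexed by the future dates, has classical
solutions (their Assumption 3.2). They represent $v$ through these solutions by
the Feynman--Kac formula, and differentiate under the integral sign to reach a
non-local equation for $v$. The effect of a deviation is then split into six
terms, three of which compare the perturbed and the unperturbed wealth over the
whole remaining horizon.

Later verification theorems also rely on auxiliary objects. Bj\"ork, Khapko and
Murgoci \cite{BKM} require the continuation values, as seen by each earlier self,
to be $C^{1,2}$ with square integrable gradients. He and Jiang \cite{HJ} require
polynomial bounds on their derivatives; see also \cite[Theorem 1]{HZ}. These are
the closest arguments, and the shortest known to us. They are short once that
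regularity is granted, but it is not part of the definition of a value function,
and the deviations they consider are feedback laws. Hern\'andez and Possama\"i
\cite{HP} work with a system of backward stochastic equations. More recently,
Wang, Yu, Zhang and Zhou \cite{WYZZ} lowered the requirement to Sobolev
regularity when only the drift is controlled, and Mbodji \cite{Mb} studied
general utilities, referring to \cite{BKM} for verification.

Our aim is to prove the theorem of \cite{EMP} from the smoothness of $v$ alone.
Time inconsistency enters through a single function $R$, the sensitivity of
expected utility to the date at which it is evaluated. Two properties of $R$ are
all that we need, and neither calls for any analysis of the closed-loop equation.
First, $R$ is continuous, because Dynkin's formula identifies it with an
expression in $v$ and its derivatives. Second, $|R|\leq Kv$, because the
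utilities can be taken non-negative. A deviation of length $\e$ then gains at
most $\e R+o(\e)$ by It\^o's formula, and gives back $\e R+o(\e)$ through the
change of evaluation date. No auxiliary equation is solved, no two wealth
processes are compared, and no growth condition is imposed.

Several ingredients are borrowed. The non-local equation is Lemma 4.2 of
\cite{EMP}, which we prove afresh; equations of this kind also appear in
\cite{EL} and \cite{MN}. Reading $R$ as a running cost in a time consistent
problem is an idea found in \cite{BKM}. Identity \eqref{leib} is an elementary
case of the differentiation along the diagonal used in \cite{HP}. Non-negative
local supermartingales are a classical tool for verification in the Merton
problem. What we add is the observation that the two properties of $R$ above
come for free and suffice.

The theorem is proved for utilities which are finite at zero, $C^1$ discount
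weights, a well-posed closed-loop equation, and wealth confined to the domain of
$v$. Remark \ref{reading} compares this setting with the wording of \cite{EMP},
and explains a correction to the insurance rule which is needed when insurance is
not actuarially fair.

\textbf{Organization of the paper}: Sections 2 and 3 set up the model and the
value function. The theorem is proved in Section 4, with one lemma deferred to
Appendix A. Section 5 is about CRRA utilities and Section 6 concludes. Appendices
B and C prove two complements, on which the theorem does not depend.

\section{The Model}

\subsection{The decisions}

Let $W$ be a Brownian motion with completed filtration $\{\F_t\}$, and let $T$ be
the horizon. The interest rate $r$, the excess return $\mu$ and the volatility
$\sigma$ are positive constants. The income rate $i$, the insurance payout $l>0$
per unit of premium, the bequeathed fraction of wealth $\eta$ and the hazard rate
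$\lambda>0$ are continuous functions on $[0,T]$. The time of death $\tau$ is
independent of $W$.

A strategy $\pi=(\zeta,c,p)$ lists the amount held in the stock, the consumption
rate and the premium rate. It is progressively measurable, and
$\zeta^2+|c|+|p|$ is almost surely integrable in time. Starting from $X(t)=x$, it
generates the wealth and the legacy
\begin{equation}\label{wealth}
dX=(rX+\mu\zeta-c-p+i)\,ds+\sigma\zeta\,dW,\qquad Z\triangleq\eta X+lp.
\end{equation}
We fix a relatively open set $\Dom\subset[0,T)\times\mathbb{R}$ of possible
states. Any such set will do. The natural one is the solvency region
\begin{equation}\label{solv}
\{(t,x):\ x>-b(t)\},\qquad
b(t)\triangleq\int_t^T i(s)e^{-\int_t^s\beta}\,ds,\qquad
\beta\triangleq r+\frac{\eta}{l}.
\end{equation}
Here and below, integrals with no differential are taken with respect to time.

\subsection{Utility functions}

\begin{definition}\label{util}
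A utility function is a strictly increasing and strictly concave map
$U:[0,\infty)\to\mathbb{R}$, differentiable on $(0,\infty)$, with
$U'(0+)=\infty$ and $U'(\infty)=0$.
\end{definition}

Consumption, terminal wealth and legacy are valued by utility functions
$U_1,U_2,U_3$. The inverse $I_j$ of $U_j'$ is continuous on $(0,\infty)$.

\begin{definition}\label{adm}
A strategy started at $(t,x)\in\Dom$ is admissible if, almost surely, $c\geq0$,
$Z\geq0$, $X(T)\geq0$ and $(s,X(s))\in\Dom$ for $t\leq s<T$, and if
\begin{equation}\label{integ}
\E\Big[\sup_{t\leq s<T}|U_1(c(s))|+|U_2(X(T))|
+\sup_{t\leq s<T}|U_3(Z(s))|\Big]<\infty.
\end{equation}
\end{definition}

\subsection{The intertemporal utility}

Let $n>0$. The discount functions $h,\hat h$ and the weight $m$ given to the
heirs are positive and $C^1$ on $[0,T]$, with $h(0)=\hat h(0)=1$. The criterion
$J(t,x,\pi)$ of the self at time $t$ is the expectation, given $\tau>t$, of
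\[
\int_t^{T\wedge\tau}\!\!h(s-t)U_1(c(s))\,ds
+nh(T-t)U_2(X(T))1_{\{\tau>T\}}
+(m\hat h)(\tau-t)U_3(Z(\tau))1_{\{\tau\leq T\}}.
\]
Given $\tau>t$, the time of death has survival function $e^{-\int_t^s\lambda}$
and density $\lambda(s)e^{-\int_t^s\lambda}$. By independence and Fubini's
theorem,
\begin{equation}\label{J}
J(t,x,\pi)=\E\bigg[\int_t^T\big[Q(s,t)U_1(c(s))+q(s,t)U_3(Z(s))\big]\,ds
+nQ(T,t)U_2(X(T))\bigg],
\end{equation}
where
\[
Q(s,t)\triangleq h(s-t)e^{-\int_t^s\lambda},\qquad
q(s,t)\triangleq(m\hat h)(s-t)\lambda(s)e^{-\int_t^s\lambda}.
\]
We write $\dot Q,\dot q$ for the derivatives in the second variable. On the
compact triangle $0\leq t\leq s\leq T$ all four functions are continuous, and
$Q,q$ are positive.

\subsection{Time-consistent strategies}

Let $F:\Dom\to\mathbb{R}^3$ be a feedback rule. A strategy \emph{follows $F$
after} a time $\theta$ if $\pi(s)=F(s,X(s))$ for $\theta<s<T$, where $X$ is its
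own wealth. Given a strategy $\pi$ on $[t,t+\e_0]$, with $t+\e_0<T$, let $\pi_\e$
agree with $\pi$ up to $t+\e$ and follow $F$ after $t+\e$. We call $\pi$ a
\emph{deviation} if $\pi_\e$ is admissible for $0<\e\leq\e_0$.

\begin{definition}\label{policy}
The rule $F$ is a policy if, from every $(t,x)\in\Dom$, the strategy $\bar\pi$
which follows $F$ throughout is admissible, and every deviation $\pi$ satisfies
\begin{equation}\label{opt}
\liminf_{\e\downarrow0}\frac{J(t,x,\bar\pi)-J(t,x,\pi_\e)}{\e}\geq0.
\end{equation}
\end{definition}

\section{The Value Function}

\begin{definition}\label{value}
Let $v\in C^{1,2}(\Dom)$ satisfy $v_x>0>v_{xx}$, and define the continuous rule
$F=(F_1,F_2,F_3)$ by
\begin{equation}\label{F}
F_1\triangleq-\frac{\mu v_x}{\sigma^2v_{xx}},\qquad
F_2\triangleq I_1(v_x),\qquad
F_3\triangleq\frac1l\bigg[I_3\Big(\frac{v_x}{m(0)\lambda l}\Big)-\eta x\bigg].
\end{equation}
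Then $v$ is a value function if, from every $(t,x)\in\Dom$, equation
\eqref{wealth} with $\pi(s)=F(s,X(s))$ has a solution $\bar X$, unique in law,
whose strategy $\bar\pi$ is admissible and satisfies $J(t,x,\bar\pi)=v(t,x)$.
\end{definition}

Well-posedness is used only through its standard consequence, the strong Markov
property \cite[Section 6.2]{SV}: if an admissible strategy follows $F$ after a
stopping time $\theta<T$, then, conditionally on $\F_\theta$, its wealth after
$\theta$ has the law of $\bar X$ started at $(\theta,X(\theta))$.

\begin{remark}\label{reading}\upshape
Our formulation differs from the wording of \cite{EMP} in four places.
\begin{enumerate}
\item There $v$ is written as a function on $[0,T]\times\mathbb{R}$. A smaller
domain is unavoidable, since $J$ is bounded below and a concave function on the
line which is bounded below is constant. The value functions constructed in
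\cite{EMP} live on the solvency region. The signs $v_x>0>v_{xx}$ are those needed
for \eqref{F} to make sense with $v$ concave.
\item There $m$ is introduced as a continuous function, but Lemma 4.2, on which
the proof rests, is stated in terms of $\dot q$. We therefore give $m$ the same
regularity as $h$ and $\hat h$. We claim nothing for a weight which is merely
continuous.
\item The drift $\mu\zeta$ in \eqref{wealth}, the use of $F$ on the perturbed
wealth after $t+\e$, and the well-posedness of the closed-loop equation are what
the proof in \cite{EMP} uses.
\item The rule $F_3$ is printed there without the factor $\lambda l$ inside
$I_3$, because $q(t,t)=m(0)\lambda(t)$ is replaced by $m(0)$ and $l$ is left out
of the first order condition. The two rules agree when $\lambda l\equiv1$, in
which case $\lambda$ is automatically positive and continuous. Without the factor
the theorem is false in general; see Remark \ref{factor}.
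\end{enumerate}
\end{remark}

\section{Main Result}

The next statement is Theorem 4.1 of \cite{EMP}, read as in Remark \ref{reading},
with their Assumption 3.2 removed.

\begin{theorem}\label{main}
In the model of Section 2, with utilities finite at zero and $h,\hat h,m$ of class
$C^1$, let $v$ be a value function. Then the rule $F$ of \eqref{F} is a policy.
\end{theorem}

Subtracting $U_j(0)$ from $U_j$ changes $J$ and $v$ by the same $C^1$ function of
$t$ alone, and leaves $F$ as it is. So we may assume that $U_j\geq0$. The proof
has two steps. The first identifies the term responsible for time inconsistency.

For an admissible strategy, define the current utility and the utility realized
by the self at time $s$:
\begin{align*}
u(s)&\triangleq U_1(c(s))+m(0)\lambda(s)U_3(Z(s)),\\
\Gamma(s)&\triangleq\int_s^T\big[Q(a,s)U_1(c(a))+q(a,s)U_3(Z(a))\big]\,da
+nQ(T,s)U_2(X(T)).
\end{align*}
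Thus $J(t,x,\pi)=\E\Gamma(t)$. Let $\Lambda(s)$ be the same expression as
$\Gamma(s)$, with $\dot Q,\dot q$ in place of $Q,q$. Leibniz's rule gives, path
by path,
\begin{equation}\label{leib}
\Gamma(s)+\int_t^su=\Gamma(t)+\int_t^s\Lambda .
\end{equation}
The kernels $Q,q$ are bounded away from zero, while $\dot Q,\dot q$ are bounded
and uniformly continuous. Hence there are a constant $K$ and a modulus of
continuity $\omega$, depending only on the kernels, such that for $s\leq s'$
\begin{equation}\label{bounds}
|\Lambda(s)|\leq K\Gamma(s),\qquad
|\Lambda(s)-\Lambda(s')|\leq K\int_s^{s'}u+\omega(s'-s)\Gamma(s').
\end{equation}
Let $R(t,x)\triangleq\E\Lambda(t)$, computed for $\bar\pi$ started at $(t,x)$.
Then $|R|\leq Kv$. If a strategy follows $F$ after $\theta$, the Markov property
gives
\begin{equation}\label{markov}
\E[\Gamma(\theta)\,|\,\F_\theta]=v(\theta,X(\theta)),\qquad
\E[\Lambda(\theta)\,|\,\F_\theta]=R(\theta,X(\theta)).
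\end{equation}
Finally, for $c\geq0$ and $\eta x+lp\geq0$, put
\[
H(t,x;\zeta,c,p)\triangleq v_t+(rx+\mu\zeta-c-p+i)v_x
+\tfrac12\sigma^2\zeta^2v_{xx}+U_1(c)+m(0)\lambda U_3(\eta x+lp).
\]
For any admissible strategy and $s<T$, It\^o's formula reads
\begin{equation}\label{ito}
v(s,X(s))+\int_t^su=v(t,x)+\int_t^sH(a,X(a);\pi(a))\,da+M(s),
\end{equation}
where $M=\int_t^{\cdot}\sigma\zeta v_x\,dW$ is a local martingale. Comparing
\eqref{leib} with \eqref{ito} yields the following Lemma, as we show in
Appendix A.

\begin{lemma}\label{pde}
On $\Dom$ we have
\[
R(t,x)=H(t,x;F(t,x))=\max_{\zeta,c,p}H(t,x;\zeta,c,p).
\]
In particular $R$ is continuous.
\end{lemma}

For the second step, fix $(t,x)\in\Dom$ and a deviation $\pi$ with wealth $X$.
For $t\leq s\leq t+\e_0$ set
\[
V(s)\triangleq v(s,X(s)),\qquad\rho(s)\triangleq R(s,X(s)),\qquad
D(s)\triangleq\rho(s)-H(s,X(s);\pi(s)).
\]
By Lemma \ref{pde} we have $D\geq0$, and \eqref{ito} becomes
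\begin{equation}\label{dev}
V(s)+\int_t^s(u+D)=v(t,x)+\int_t^s\rho+M(s).
\end{equation}
Since $|\rho|\leq KV$, the process $e^{-Ks}V(s)$ is a non-negative local
supermartingale, so that
\begin{equation}\label{super}
\E V(s)\leq e^{K(s-t)}v(t,x).
\end{equation}
By \eqref{dev}, $M$ is bounded below by $-v(t,x)-\int_t^{t+\e_0}|\rho|$, which is
now known to be integrable. Therefore $\E M(s)\leq0$.

As $s\downarrow t$, continuity gives $V(s)\to v(t,x)$ and $\rho(s)\to R(t,x)$
almost surely. Fatou's lemma for the non-negative variables $KV(s)\pm\rho(s)$,
combined with \eqref{super}, shows that $\liminf\pm\E\rho(s)\geq\pm R(t,x)$. In
other words,
\begin{equation}\label{fatou}
\lim_{s\downarrow t}\E\rho(s)=R(t,x).
\end{equation}

Now apply \eqref{leib} to $\pi_\e$ with $s=t+\e$. Replace $\Lambda$ under the
integral by $\Lambda(t+\e)$ using \eqref{bounds}, and take expectations using
\eqref{markov}. This gives
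\[
J(t,x,\pi_\e)\leq\E\Big[V(t+\e)+\int_t^{t+\e}u\Big]-\e\,\E\rho(t+\e)+\e\delta_\e,
\qquad
\delta_\e\triangleq K\,\E\int_t^{t+\e}u+\omega(\e)\E V(t+\e).
\]
Inserting \eqref{dev} and $\E M(t+\e)\leq0$, we arrive at
\begin{equation}\label{final}
\frac{J(t,x,\pi_\e)-v(t,x)}{\e}+\frac1\e\,\E\int_t^{t+\e}D
\ \leq\ \frac1\e\int_t^{t+\e}\E\rho(s)\,ds-\E\rho(t+\e)+\delta_\e .
\end{equation}
Here $\delta_\e\to0$ by \eqref{integ} and \eqref{super}, so the right-hand side
tends to zero by \eqref{fatou}. As $D\geq0$ and $v(t,x)=J(t,x,\bar\pi)$, this
proves \eqref{opt}.
\done

Definition \ref{policy} keeps $\pi$ fixed as $\e\downarrow0$, as does the proof in
\cite{EMP}. Thanks to the term $D$ in \eqref{final}, the investor may even choose
a new deviation for each $\e$.

\begin{proposition}\label{unif}
Under the assumptions of Theorem \ref{main}, inequality \eqref{opt} holds for any
family of admissible strategies $\pi_\e$ started at $(t,x)$ such that $\pi_\e$
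follows $F$ after $t+\e$.
\end{proposition}

The proof is in Appendix B.

\section{CRRA Preferences}

Let $U_1=U_2=U_3=U_\g$, where $U_\g(x)=x^\g/\g$ for $\g<1$, $\g\neq0$, and
$U_\g=\log$ for $\g=0$. Take for $\Dom$ the region \eqref{solv}. The value
functions sought in \cite{EMP} have the form
\begin{equation}\label{ansatz}
v(t,x)=\phi(t)U_\g(x+b(t))+d(t),\qquad\phi,d\in C^1[0,T],\quad\phi>0.
\end{equation}
For any strategy, $Y\triangleq X+b$ satisfies $Y(T)=X(T)$ and
\begin{equation}\label{Y}
dY=(\beta Y+\mu\zeta-c-Z/l)\,ds+\sigma\zeta\,dW.
\end{equation}
Under \eqref{F} the ratios $\zeta/Y$, $c/Y$ and $Z/Y$ are deterministic, positive
and continuous on $[0,T]$. So $Y$ is then a geometric Brownian motion with bounded
deterministic coefficients.

Theorem \ref{main} applies directly when $0<\g<1$. For $\g\leq0$ we have
$U_\g(0)=-\infty$, which Definition \ref{util} excludes, as does its counterpart
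in \cite{EMP}. These utilities are nevertheless used in \cite{EMP}, and Appendix C
extends our argument to them.

\begin{proposition}\label{crra}
Let $\g\leq0$, keep the other assumptions of Section 2, and let $v$ be a value
function of the form \eqref{ansatz} on the region \eqref{solv}. Then the rule $F$
of \eqref{F} is a policy.
\end{proposition}

\begin{remark}\label{factor}\upshape
The factor $\lambda l$ in \eqref{F} cannot be dropped. Let $\tilde F$ be the rule
without it, and suppose that $v$ of the form \eqref{ansatz} satisfies Definition
\ref{value} with $\tilde F$ in place of $F$. For $\g=0$ such a $v$ always exists,
since every rule with ratios as above has a criterion of the form \eqref{ansatz}
with the same coefficient $\phi(t)=\int_t^T(Q+q)(s,t)\,ds+nQ(T,t)$.

The proof of the first equality in Lemma \ref{pde} gives $R=H(\cdot\,;\tilde F)$.
Let $\pi_\e$ use $F$ up to $t+\e$ and $\tilde F$ afterwards. Then $Y$ is a
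geometric Brownian motion with bounded coefficients, so $\pi_\e$ is admissible and
$M$ is a martingale. The two sides of \eqref{final} therefore differ by $o(1)$, and
\[
\lim_{\e\downarrow0}\frac{J(t,x,\pi_\e)-v(t,x)}{\e}
=-D(t)=H(t,x;F(t,x))-H(t,x;\tilde F(t,x)).
\]
By strict concavity this is positive whenever $\lambda(t)l(t)\neq1$, and then
$\tilde F$ is not a policy.
\end{remark}

\section{Conclusion and future research}

With $C^1$ discount weights and utilities finite at zero, a value function in the
sense of Definition \ref{value} already carries all the regularity that
verification requires. The non-local term is continuous and is dominated by $v$,
and this makes its two contributions to the gain from a deviation cancel. We have
not addressed the existence of value functions in general. Nor does the proof
cover weights which are merely continuous, or utilities unbounded below outside
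the setting of Proposition \ref{crra}. It would be interesting to have an equally
short argument in those cases.

\section{Appendix}

\textbf{Appendix A}: Proof of Lemma \ref{pde}. The function $H$ is concave in
$(\zeta,c,p)$, and \eqref{F} solves its first order conditions
\[
\mu v_x+\sigma^2\zeta v_{xx}=0,\qquad U_1'(c)=v_x,\qquad
m(0)\lambda l\,U_3'(\eta x+lp)=v_x.
\]
This is the second equality. For the first, choose a rectangle
$B=[t,t+\kappa]\times[x-\kappa,x+\kappa]$ inside $\Dom$. Run $\bar\pi$ from
$(t,x)$, and let $\theta$ be the smaller of $t+\e$ and the exit time of
$(s,\bar X(s))$ from $B$. Then $\E M(\theta)=0$, since the integrand of $M$ is
bounded on $B$. Take expectations in \eqref{leib} and \eqref{ito} at $s=\theta$.
The left-hand sides agree by \eqref{markov}, and $\E\Gamma(t)=v(t,x)$, so
\[
\E\int_t^\theta\Lambda(s)\,ds
=\E\int_t^\theta H\big(s,\bar X(s);F(s,\bar X(s))\big)\,ds.
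\]
Both integrands are continuous in $s$. The first is dominated by an integrable
variable, by \eqref{integ}, and the second is bounded. On almost every path,
$\theta=t+\e$ once $\e$ is small. Dividing by $\e$ and using dominated
convergence, we get $R(t,x)=H(t,x;F(t,x))$.
\done

\noindent\textbf{Appendix B}: Proof of Proposition \ref{unif}. The processes
$X,V,\rho,u,D$ now depend on $\e$, while the constants $C$ do not. Relations
\eqref{dev}, \eqref{super} and \eqref{final} still hold on $[t,t+\e]$. The first
two give
\begin{equation}\label{apriori}
\E\Big[V(t+\e)+\int_t^{t+\e}u\Big]\leq e^{K\e}v(t,x),
\end{equation}
so the right-hand side of \eqref{final} is bounded. Only those $\e$ with
$J(t,x,\pi_\e)\geq v(t,x)$ need be considered, and for them \eqref{final} yields
$\E\int_t^{t+\e}D\leq C\e$.

Take $B$ as in Appendix A and $\e<\kappa$, and let $\theta$ be the smaller of
$t+\e$ and the exit time of $(s,X(s))$ from $B$. On $B$ the functions $v_x$ and
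$-v_{xx}$ are bounded away from zero. Since $U_j'(\infty)=0$ and
$p=(Z-\eta X)/l$, the formula for $H$ shows that
\[
\zeta^2+c+|p|\leq C(1+D)\quad\text{on }[t,\theta].
\]
By \eqref{wealth} and Doob's inequality,
$\E\sup_{t\leq s\leq\theta}|X(s)-x|\leq C\sqrt\e$. This supremum equals $\kappa$
on $\{\theta<t+\e\}$. Hence $\sup_{t\leq s\leq t+\e}|X(s)-x|\to0$ in probability.

For any choice of times $s_\e\in[t,t+\e]$ we thus have $V(s_\e)\to v(t,x)$ and
$\rho(s_\e)\to R(t,x)$ in probability. Fatou's lemma holds for this mode of
convergence, so the proof of \eqref{fatou} gives $\E\rho(s)\to R(t,x)$ uniformly in
$s\in[t,t+\e]$. It also gives $\liminf\E V(t+\e)\geq v(t,x)$, whence
$\E\int_t^{t+\e}u\to0$ by \eqref{apriori}, and $\delta_\e\to0$. The right-hand side
of \eqref{final} again tends to zero.
\done

\noindent\textbf{Appendix C}: Proof of Proposition \ref{crra}. Relations
\eqref{leib}, \eqref{markov}, \eqref{dev} and Lemma \ref{pde} do not use the sign of
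the utilities. The bounds \eqref{bounds} hold with $u^*,\Gamma^*$ on the right,
where the star means that $U_\g$ is replaced by $|U_\g|$. Under $\bar\pi$ the
process $Y$ is a geometric Brownian motion with bounded coefficients, so
\begin{equation}\label{star}
\E\Gamma^*(t)\leq C\big(1+|U_\g(x+b(t))|\big),
\end{equation}
with $C$ independent of $(t,x)$. Bounds of the same form follow for $|v|$ and $|R|$.

Fix a deviation. It suffices to show that the variables $U_\g(Y(\theta))$ are
uniformly integrable as $\theta$ ranges over the stopping times in $[t,t+\e_0]$.
Indeed, the same is then true of $V(\theta)$ and $\rho(\theta)$. This gives
\eqref{fatou} and, by localization, the expectation of \eqref{dev} without the term
$M$. So \eqref{final} holds with
$\delta_\e=K\E\int_t^{t+\e}u^*+\omega(\e)\E\Gamma^*(t+\e)$, which tends to zero by
\eqref{integ}, \eqref{star} and the Markov property.

Let $X$ be the wealth of $\pi_{\e_0}$, and let $N$ solve
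$dN=-N(\beta\,ds+\frac\mu\sigma\,dW)$ with $N(t)=1$. By \eqref{Y}, $NY$ is a
non-negative local supermartingale. Therefore
\[
Y(\theta)\geq\E[\xi X(T)\,|\,\F_\theta],\qquad\xi\triangleq N(T)/N(\theta).
\]
Given $\F_\theta$, the variable $\log\xi$ is Gaussian with bounded mean and variance.

If $\g<0$, put $\nu=\g/(\g-1)\in(0,1)$. H\"older's inequality applied to
$\xi^\nu=(\xi X(T))^\nu(X(T)^\g)^{1-\nu}$ gives
\[
0<Y(\theta)^\g\leq C\,\E[X(T)^\g\,|\,\F_\theta].
\]
If $\g=0$, Jensen's inequality and $\log y\leq\sqrt y$ give
\[
\E[\log X(T)\,|\,\F_\theta]-C\ \leq\ \log Y(\theta)\ \leq\
\sqrt{N(\theta)Y(\theta)}+\sup_{t\leq s\leq T}|\log N(s)|.
\]
The conditional expectations are uniformly integrable by \eqref{integ}, the square
root is bounded in $L^2$, and the supremum is integrable.
\done

\end{document}
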